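\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\mybluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spn}{\operatorname{span}}
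\newcommand{\cspan}{\overline{\operatorname{span}}\,}

\title{\textsf{The scope of the G\"unt\"urk-Thao theorem:\\
classification of cones and polar rigidity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of G\"unt\"urk and Thao, relaxed projections applied in any order to an innately regular collection of subspaces of a Hilbert space have step lengths in $\ell_\gamma$ for every $\gamma>0$. Bauschke and Tung reached the same conclusion for polyhedral cones and found a cone for which it is false.

We determine all closed convex cones that can be added to the theorem. They are the essentially finite-dimensional cones whose faces satisfy error bounds with every H\"older exponent below $1$. Finite length of the trajectories already forces essential finite-dimensionality. The class contains nonpolyhedral cones in $\RR^3$, but polarity singles out the polyhedral ones: a cone in Euclidean space is polyhedral if and only if alternating projections with every polyhedral cone have finite length, both for the cone and for its polar. More generally, the exponents $(1,1)$ may be replaced by $(\gamma,2-\gamma)$. Examples show that these exponents are optimal.
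\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 52A07, 65K05; Secondary 46C05, 52B11, 90C25.}

\noindent{\bfseries Keywords:}
alternating projections, error bound, finite-length trajectory, Hilbert space, innate regularity, polar cone, polyhedral cone, random products, relaxed projections.

\section{Introduction}

Our standing conventions are that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a real Hilbert space with closed unit ball $B_X$}
\end{empheq}
and that
\begin{empheq}[box=\mybluebox]{equation}
\text{``cone'' means ``nonempty closed convex cone in $X$''.}
\end{empheq}
We write $P_C$ for the projector onto a closed convex set $C$ and $d_C$ for the distance to $C$. Let $\cC$ be a finite collection of cones and let $\lambda\in\left]0,1\right]$. A \emph{$\lambda$-trajectory} of $\cC$ is a finite or infinite sequence with
\begin{equation}
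x^{(n+1)}=(1-\mu_n)x^{(n)}+\mu_nP_{C_n}x^{(n)},
\quad\text{where } C_n\in\cC \text{ and } \mu_n\in[\lambda,2-\lambda].
\end{equation}
A \emph{trajectory} is a $\lambda$-trajectory for some $\lambda$. Its step lengths are $s_n:=\norm{x^{(n+1)}-x^{(n)}}$, and it is \emph{$\gamma$-summable} if $\sum_n s_n^\gamma<+\infty$. Thus $1$-summable means finite length. A finite collection $\cL$ of closed subspaces is \emph{innately regular} if $\sum_{L\in\cL'}L^\perp$ is closed for all $\cL'\subseteq\cL$.

We start from the following two results, \cite[Theorem~1.1]{GT} and \cite[Theorem~3.2]{BT}:

\begin{fact}[G\"unt\"urk and Thao; Bauschke and Tung]\label{f:GT}
Let $\cC$ be an innately regular collection of closed subspaces, or a finite collection of polyhedral cones\footnote{A cone is \emph{polyhedral} if finitely many continuous linear inequalities define it. In infinite dimensions this differs from being finitely generated.}. Then every trajectory of $\cC$ is $\gamma$-summable for all $\gamma>0$.
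\end{fact}

All trajectories of all collections of cones are $2$-summable. On the other hand, \cite[Example~6.5]{BT} exhibits a cone and a plane in $\RR^3$ whose alternating projections are not $\gamma$-summable for any $\gamma<2$. That cone is infinitely flat along a ray. The example therefore leaves open whether polyhedrality is really the reason behind Fact~\ref{f:GT}, and whether any cone of a truly infinite-dimensional nature behaves as well.

Call a cone $K$ \emph{$\gamma$-admissible} if, for every innately regular $\cL$, every trajectory of $\cL\cup\{K\}$ is $\gamma$-summable. Call it \emph{admissible} if this holds for all $\gamma>0$. No uniform bound on the sums is assumed.

\emph{Our aim is to find all admissible cones and to identify what distinguishes the polyhedral cones among them.}

We say that $K$ is \emph{essentially finite-dimensional} if
\begin{equation}\label{e:efd}
K=D\quad\text{or}\quad K=D+V^\perp,
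\end{equation}
where $D$ is a cone in a finite-dimensional subspace $V$. We say that $D$ has \emph{facial exponent} $\theta\in\left]0,1\right]$ if, for every nonempty face $F$ of $D$ and every $q$ in the polar cone $F^\ominus$, there is $c$ such that
\begin{equation}\label{e:facial}
(\forall x\in F\cap B_X)\quad d_{F\cap q^\perp}(x)\leq c\,|\scal{q}{x}|^\theta.
\end{equation}
Polyhedral cones in $V$ have facial exponent $1$ by Hoffman's bound \cite{Hoffman}. We call $K$ \emph{almost polyhedral} if \eqref{e:efd} holds with a cone $D$ that has every facial exponent $\theta<1$. Our results are these:
\begin{itemize}[itemsep=0pt]
\item A cone is \emph{admissible if and only if it is almost polyhedral} (Theorem~\ref{t:main}, the main result). Finitely many such cones can be added at once (Theorem~\ref{t:ext}), which contains both halves of Fact~\ref{f:GT}.
\item Every $1$-admissible cone is \emph{essentially finite-dimensional} (Theorem~\ref{t:findim}). The reduction to finite dimensions in \cite[Section~3]{BT} is thus forced by the conclusion.
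\item In Euclidean space, \emph{every} nonpolyhedral cone yields a counterexample. For each $\gamma\in\left]0,2\right[$, unrelaxed alternating projections with some polyhedral cone fail to be $\gamma$-summable for $K$, or fail to be $(2-\gamma)$-summable for $K^\ominus$ (Theorem~\ref{t:polar}).
\item The polar cannot be omitted, because $\RR^3$ contains a nonpolyhedral admissible cone (Example~\ref{ex:log}). The exponents in the last two results cannot be raised (Examples~\ref{ex:power} and \ref{ex:lorentz}).
\end{itemize}

The sufficiency part combines known techniques: the induction on the number of sets from \cite{B95,GT}, H\"older regularity as in \cite{BLT}, and error bounds by facial reduction \cite{BW,Sturm,LLP}. Condition \eqref{e:facial} is a H\"olderian facial residual bound in the sense of \cite{LLP}. Wang, Louren\c{c}o and Pong \cite[Section~6.1]{WLP} grade finite-dimensional cones by such exponents and relate the exponent $1$ to polyhedrality.

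Most of the work lies in the converses. Their closest predecessors are the necessity of error bounds for \emph{linear} convergence \cite{LTT}, the characterizations of polyhedrality by Mirkil \cite{Mirkil} and Klee \cite{Klee}, and Lindenstrauss's theorem that no infinite-dimensional dual space is polyhedral \cite{Lin}. These do not suffice here, since summability gives no linear rate and admissible cones may have nonpolyhedral sections.

Section~\ref{s:ext} proves sufficiency. Section~\ref{s:eb} turns summability into error bounds, which Section~\ref{s:inf} uses to complete the classification. Section~\ref{s:polar} treats polarity, and Section~\ref{s:ex} contains the examples. For convex analysis we refer to \cite{BC,Rocky}. The letters $c$ and $M$ denote positive constants that may change from one occurrence to the next.

\section{Extension to almost polyhedral cones}\label{s:ext}

\subsection*{Trajectories under H\"older regularity}

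Fix $\lambda\in\left]0,1\right]$. If a cone $Z$ is contained in $C_n$, then the standard estimate for relaxed projectors (see \cite[Lemma~2.4]{BB96}) gives
\begin{equation}\label{e:fejer}
d_Z^2(x^{(n+1)})\leq d_Z^2(x^{(n)})-\tfrac{\lambda}{2}s_n^2;
\qquad\text{moreover,}\quad \lambda d_{C_n}(x^{(n)})\leq s_n.
\end{equation}
In particular, a trajectory that starts in $B_X$ stays there. Positive multiples of trajectories are trajectories. We call $\cC$ \emph{innately $\theta$-regular} if there is $c$ such that, for every nonempty $\cC'\subseteq\cC$,
\begin{equation}\label{e:reg}
(\forall x\in B_X)\quad d_{\bigcap\cC'}(x)\leq c\max_{C\in\cC'}d_C(x)^\theta.
\end{equation}
Innately regular collections of subspaces are innately $1$-regular by \cite[Theorem~5.19]{BB96}.

\begin{proposition}\label{p:num}
Let $\theta\in\left]0,1\right]$, $\gamma>2(1-\theta)$, and $\delta\in\left]0,2\right]$. Suppose that $r_k\geq0$ and $\delta_k\in[0,\delta]$ satisfy
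\begin{equation}\label{e:num}
\delta_k^2\leq c(r_k^2-r_{k+1}^2)\quad\text{and}\quad r_{k+1}\leq c\delta_k^\theta.
\end{equation}
Then $\sum_k\delta_k^\gamma\leq M\delta^{\gamma-2(1-\theta)}$, where $M$ depends only on $c,\theta,\gamma$.
\end{proposition}
\begin{proof}
Let $h>0$. After the first $k$ with $\delta_k\in\left]h/2,h\right]$, we have $r_{k+1}^2\leq c^2h^{2\theta}$. Each later such index lowers $r^2$ by at least $h^2/(4c)$. So there are at most $1+4c^3h^{2\theta-2}$ such indices. Multiply by $h^\gamma$ and sum over $h=2^{-i}\delta$, $i\in\NN$.
\end{proof}

The next observation is a H\"older version of \cite[Lemma~3.3]{GT}.

\begin{proposition}\label{p:end}
Let $\cC$ be innately $\theta$-regular with $N$ members. There is $c$ such that every finite $\lambda$-trajectory in $B_X$ that uses all members and has largest step length $\delta$ ends within distance $c\delta^{\theta^N}$ of $\bigcap\cC$.
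\end{proposition}
\begin{proof}
Number the members in order of first use, let $Z_i$ be the intersection of the first $i$ of them, and set $Z_0:=X$. If the $i$th member is first used at the point $x$, then $d_{Z_i}(x)\leq c\max\{d_{Z_{i-1}}(x),\delta/\lambda\}^\theta$. By \eqref{e:fejer}, $d_{Z_i}$ does not increase until a new member is used. Since $\delta\leq2$, induction on $i$ gives the claim.
\end{proof}

\begin{proposition}\label{p:block}
Let $\cC$ be a finite collection of cones and let $\gamma>0$. In each case below there is $M$ such that the bound holds for all $\lambda$-trajectories of $\cC$ in $B_X$.
\begin{enumerate}
\item If $\cC$ is innately $\theta$-regular for all $\theta<1$, then $\sum_ns_n^\gamma\leq M$.
\item If $\cC$ is innately $1$-regular, then $\sum_ns_n^\gamma\leq M\sup_ns_n^\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on the number of members, for all $\gamma$ simultaneously. The empty collection allows no steps. Cut the trajectory into consecutive \emph{blocks}, ending a block as soon as it has used all members. A final piece may be left over. This piece uses a proper subcollection, and so does each block without its last step. The induction hypothesis applies to all of these.

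Let $\delta_k$ be the largest step length in block $k$, and let $r_k$ be the distance from its first point to $\bigcap\cC$. By \eqref{e:fejer} and Proposition~\ref{p:end}, \eqref{e:num} holds for every exponent below $1$ in case (i), and for the exponent $1$ in case (ii). In case (i), block $k$ contributes at most $M\delta_k^{\gamma/2}$, by the induction hypothesis for $\gamma/2$. In case (ii), it contributes at most $M\delta_k^\gamma$. Proposition~\ref{p:num} finishes both cases.
\end{proof}

\subsection*{Facial reduction and the extension}

For completeness, we include the facial reduction argument (compare \cite[Theorem~3.8]{LLP}).

\begin{proposition}\label{p:facial}
Let $D_1,\dots,D_m$ be cones in a Euclidean space, each having every facial exponent $\theta<1$. Then $\{D_1,\dots,D_m\}$ is innately $\theta$-regular for all $\theta<1$.
\end{proposition}
\begin{proof}
It suffices to prove \eqref{e:reg} for the whole collection, which we do by induction on $\sum_i\dim D_i$. If the relative interiors have a common point, then \eqref{e:reg} holds with exponent $1$ by \cite[Corollary~3]{BBL}. Otherwise, separate the relative interior of $\prod_iD_i$ from the diagonal \cite[Theorem~11.2]{Rocky}. This gives $q_i\in D_i^\ominus$ with $\sum_iq_i=0$ such that at least one of the faces $D_i':=D_i\cap q_i^\perp$ is proper. Note that $\bigcap_iD_i'=\bigcap_iD_i$. For $\norm{x}\leq1$ and $\delta:=\max_id_{D_i}(x)$, we have
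\[
\sum_i|\scal{q_i}{P_{D_i}x}|=\sum_i\scal{q_i}{x-P_{D_i}x}\leq c\delta.
\]
Hence \eqref{e:facial} yields $\max_id_{D_i'}(x)\leq c\delta^\theta$. The induction hypothesis for the cones $D_i'$ now gives \eqref{e:reg} with exponent $\theta^2$, and $\theta<1$ was arbitrary.
\end{proof}

\begin{theorem}[almost polyhedral cones and subspaces]\label{t:ext}
Let $\cC$ consist of an innately regular collection $\cL$ and finitely many almost polyhedral cones. For all $\lambda\in\left]0,1\right]$ and $\gamma>0$ there is $M$ such that every $\lambda$-trajectory of $\cC$ satisfies
\begin{equation}\label{e:uniform}
\sum_n\norm{x^{(n+1)}-x^{(n)}}^\gamma\leq M\norm{x^{(0)}}^\gamma.
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{p:block}(i) and homogeneity, we need only check \eqref{e:reg} for all $\theta<1$. Fix a subcollection. As $\cL$ is innately $1$-regular, we may replace the members taken from $\cL$ by their intersection $L$, with $L:=X$ if there are none. Let $V$ be the sum of the subspaces in \eqref{e:efd} for the other members, and set $W:=P_LV+P_{L^\perp}V$. Then $W$ is finite-dimensional, contains $V$, and is invariant under $P_L$.

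Consequently, each set $C$ under consideration equals $(C\cap W)+(C\cap W^\perp)$. The cones $C\cap W$ have every facial exponent below $1$, because adding an orthogonal subspace preserves \eqref{e:facial}. Proposition~\ref{p:facial} applies to them. The sets $C\cap W^\perp$ belong to the chain $\{0\}\subseteq L\cap W^\perp\subseteq W^\perp$, so the distance to their intersection is the largest of the individual distances. Together these facts give \eqref{e:reg}.
\end{proof}

\section{From summability to error bounds}\label{s:eb}

In this section,
\begin{empheq}[box=\mybluebox]{equation}\label{e:theta}
\text{$K$ is a cone, \quad $\gamma\in\left]0,2\right[$, \quad and \quad $\theta:=1-\gamma/2$.}
\end{empheq}
Given a second cone $Q$, we set
\begin{equation}
T:=P_QP_K\quad\text{and}\quad S(x):=\sum_{n=0}^\infty d_K(T^nx)^\gamma\quad\text{for }x\in Q.
\end{equation}
The function $S$ is positively homogeneous of degree $\gamma$. Item (ii) below is a form of the basic proximal-gradient inequality \cite[Lemma~2.3]{BeckT}.

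\begin{proposition}\label{p:ap}
Let $x,z\in Q$ and $n\in\NN$. Then:
\begin{enumerate}
\item $\norm{Tx-x}\leq d_K(x)$ and $d_K(Tx)\leq\norm{Tx-P_Kx}\leq d_K(x)$. In particular, the alternating projections $x,P_Kx,Tx,\dots$ are $\gamma$-summable if and only if $S(x)<+\infty$.
\item $\norm{T^nx-z}^2\leq\norm{x-z}^2+n\,d_K(z)^2$.
\item If $S(x)<+\infty$, then $d_{K\cap Q}(x)\leq c\,S(x)^{1/2}d_K(x)^\theta$, where $c$ depends only on $\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\it(i)}: Use $P_Qx=x$, the nonexpansiveness of $P_Q$, and the definition of a nearest point.

{\it(ii)}: Since $\scal{x-P_Kx}{P_Kx-P_Kz}\geq0$, we have $\scal{x-P_Kx}{P_Kx-z}\geq-d_K(x)d_K(z)$. Hence
\[
\norm{Tx-z}^2\leq\norm{P_Kx-z}^2\leq\norm{x-z}^2-d_K(x)^2+2d_K(x)d_K(z)\leq\norm{x-z}^2+d_K(z)^2,
\]
and we iterate.

{\it(iii)}: Let $h=2^{-i}d_K(x)>0$ with $i\in\NN$. By (i), the indices $n$ with $h/2<d_K(T^nx)\leq h$ form an interval, and there are at most $S(x)(h/2)^{-\gamma}$ of them. Apply (ii) with both points equal to the first iterate of this interval. During the interval, and one step beyond it, the iterates stay within $2^{\gamma/2}S(x)^{1/2}h^\theta$ of that iterate. These bounds form a geometric series in $i$. So $(T^nx)$ converges, its limit lies in $K\cap Q$, and the estimate follows.
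\end{proof}

To use (iii), we must bound $S$, whereas admissibility only says that each individual sum is finite. The next result closes this gap. Finitely many auxiliary subspaces will steer a single trajectory through infinitely many bad starting points. The idea of letting a few subspaces carry out a long prescribed program appears, with a different construction, in \cite{KP}. Here the subspaces must also be innately regular.

\begin{proposition}[steering]\label{p:steer}
Let $K$ be $\gamma$-admissible, let $Q=L$ be a closed subspace, and let $a\in K\cap L$. Then $S(x)\to0$ as $x\to a$ in $L$.
\end{proposition}
\begin{proof}
Suppose not. By homogeneity, there are $\delta>0$ and $y_k\to0$ in $L\cap a^\perp$ with $S(a+y_k)>2\delta$ and $\norm{y_k}^\gamma<\delta$.

\emph{Step 1: finite runs.}
Every term of the series $S(a+y_k)$ is below $\delta$. Let $n$ be the index of the term at which its partial sums first exceed $2\delta$. Then $n\geq1$, this term is positive, and the earlier terms add up to more than $\delta$. Set $z_k:=P_KT^{n-1}(a+y_k)$. If $z_k$ were in $L$, then term $n$ would vanish; so $z_k\notin L$. Thus alternating projections lead from $a+y_k$ to $z_k$, and the $\gamma$th powers of their step lengths add up to more than $\delta$.

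By Baire's theorem there is a unit vector $q\in L^\perp$ with $t_k:=\scal{q}{z_k}\neq0$ for all $k$. Since $\norm{z_k-a}\leq\norm{y_k}$, we can write
\begin{equation}\label{e:reset}
P_{\spn\{a,q\}}z_k=\alpha_ka+t_kq\quad\text{with }\alpha_k\to1,
\end{equation}
taking $\alpha_k:=1$ if $a=0$. Fix $H:=\cspan\{y_k\}_k\subseteq L$. Then $a$, $q$ and $H$ are mutually orthogonal.

\emph{Step 2: the subspaces.}
If $\dim H<+\infty$, let $E$ be an orthonormal basis of $H$ and set $H_j:=H$ for all $j\geq1$.

Otherwise, identify $H$ with $L_2([\pi/6,\pi/3];\mathbb{C})$, viewed as a real Hilbert space, through a linear isometry to be chosen in Step~4. Put $\zeta(\tau):=e^{\mathrm{i}\tau}$. Let $E$ consist of the constant functions $1$ and $\mathrm{i}$, normalized. Let $H_j$ be the space of complex polynomials in $\zeta^2$ of degree less than $j$. It has real dimension $2j$, and $\bigcup_jH_j$ is dense by the theorems of Runge and Stone-Weierstrass. Let $N_1$ be the subspace of real-valued functions, and put $N_2:=\mathrm{i}N_1$, $N_3:=\zeta N_1$, $N_4:=\mathrm{i}\zeta N_1$.

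Let $\cL$ consist of
\[
L,\qquad \spn\{a,q\},\qquad e^\perp\text{ and }(q-e)^\perp\ \ (e\in E),\qquad N_l+H^\perp\ \ (1\leq l\leq4),
\]
omitting the last four if $\dim H<+\infty$. The orthogonal complements of these four are $N_2,N_1,N_4,N_3$. Any two of them have sum $H$, since pointwise they are lines in $\mathbb{C}$ at an angle of at least $\pi/6$. Also $L^\perp\perp H$, and every remaining member has finite dimension or finite codimension. Therefore $\cL$ is innately regular.

\emph{Step 3: reaching a target.}
We claim that there are $\varepsilon_j>0$, independent of the isometry, with this property:
\begin{equation}\label{e:reach}
\begin{gathered}
\text{if $\alpha\in\RR$, $t\neq0$, $y\in H_j$, and $\norm{y}\leq\varepsilon_j|t|$, then}\\
\text{a finite $\tfrac12$-trajectory of $\cL$ leads from $\alpha a+tq$ to $\alpha a+y$.}
\end{gathered}
\end{equation}
Consider a point $\alpha a+tq+u$ with $u\in H$, and let $e\in E$. Project onto $e^\perp$, then onto $(q-e)^\perp$, and then apply the relaxed projector onto $e^\perp$ with parameter $\mu\in[\frac12,\frac32]$. This replaces $t$ by $t/2$ and $\scal{u}{e}$ by $(1-\mu)t/2$, and it changes nothing else. So we can give the $e$-coordinate any value of modulus at most $|t|/4$, at the price of halving $t$. A final projection onto $L$ removes the $q$-component. This proves \eqref{e:reach} if $\dim H<+\infty$.

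Now let $\dim H=+\infty$. The relaxed projectors onto $N_1+H^\perp$ and $N_2+H^\perp$, with parameters $\frac32$ and $\frac12$, have a product that acts on $H$ as $u\mapsto\bar u/2$. In the same way, $N_3$ and $N_4$ give $u\mapsto\zeta^2\bar u/2$. Hence we can perform $u\mapsto\zeta^2u/4$ while keeping $\alpha$ and $t$ fixed. Write $y=\sum_{k<j}(\zeta^2/4)^k\xi_k$ with $\xi_k\in\mathbb{C}$. Horner's scheme builds $y$ from $u=0$ by $2j$ changes of an $E$-coordinate and $j-1$ multiplications by $\zeta^2/4$. Its intermediate values depend linearly on $y\in H_j$, so their norms are at most $c_j\norm{y}$. Thus $\varepsilon_j:=4^{-j-1}/c_j$ works.

\emph{Step 4: the trajectory.}
Keeping $H$ fixed, pass to a subsequence, indexed by $j\geq1$, such that
\[
\sum_j|\alpha_j-1|\leq\tfrac12\quad\text{and}\quad2\norm{y_{j+1}}\leq\varepsilon_{j+1}|t_j|.
\]
If $\dim H=+\infty$, choose the isometry so that $y_j\in H_j$ for all $j$. To do so, interlace $(y_j)$ with a dense sequence in $H$, apply the Gram-Schmidt process, and send the resulting basis to an orthonormal basis whose first $2j$ vectors span $H_j$ for every $j$.

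By Step~1, \eqref{e:reset} and \eqref{e:reach}, finite $\frac12$-trajectories of $\cL\cup\{K\}$ lead along
\[
a+y_j\ \longrightarrow\ z_j\ \longrightarrow\ \alpha_ja+t_jq\ \longrightarrow\ \alpha_j(a+y_{j+1}).
\]
Multiply the $j$th of these by $\alpha_1\cdots\alpha_{j-1}\geq\frac12$ and concatenate. Each piece contributes at least $2^{-\gamma}\delta$ to $\sum_ns_n^\gamma$. This contradicts $\gamma$-admissibility.
\end{proof}

\begin{corollary}\label{c:eb}
Let $K$ be $\gamma$-admissible and let $L$ be a closed subspace. Then:
\begin{enumerate}
\item There is $c$ with $d_{K\cap L}(x)\leq c\norm{x}^{1-\theta}d_K(x)^\theta$ for all $x\in L$.
\item For each $a\in K\cap L$, we have $d_{K\cap L}(x)=o\big(d_K(x)^\theta\big)$ as $x\to a$ in $L$.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{p:steer} with $a=0$ and homogeneity give $S(x)\leq M\norm{x}^\gamma$ on $L$. Both claims now follow from Propositions~\ref{p:ap}(iii) and \ref{p:steer}.
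\end{proof}

\section{Impossibility to leave finite dimensions}\label{s:inf}

\subsection*{A rigidity property of convex bodies}

We need a special case of Stegall's variational principle \cite{Stegall}:

\begin{fact}\label{f:stegall}
Let $\varphi$ be a bounded continuous function on a closed ball of a Hilbert space $Y$, and let $\varepsilon>0$. Then $\varphi-\scal{v}{\cdot}$ attains its minimum over the ball for some $v\in Y$ with $\norm{v}\leq\varepsilon$.
\end{fact}

Let $B$ be a nonempty bounded closed convex subset of a Hilbert space $E$, with diameter $R$. For $p,w\in E$, set
\[
\sigma(p):=\max\scal{p}{B},\quad
F_p:=\menge{u\in B}{\scal{p}{u}=\sigma(p)},\quad
\omega_p(w):=\sup\scal{w}{F_p-F_p}.
\]
So $\omega_p(w)$ measures the width of the face $F_p$ in the direction $w$. It is a seminorm bounded by $R\norm{\cdot}$.

\begin{proposition}\label{p:body}
Suppose that $E$ is separable, that $B$ has nonempty interior, and that for each $p\neq0$ there is $c_p$ with
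\begin{align}
d_{F_p}(u)^2&\leq c_p\big(\sigma(p)-\scal{p}{u}\big)&&\text{for all }u\in B,\label{e:A}\\
\sigma(p+w)+\sigma(p-w)-2\sigma(p)&\leq c_p\,\omega_p(w)+o(\norm{w}^2)&&\text{as }w\to0.\label{e:B}
\end{align}
Then $E$ is finite-dimensional.
\end{proposition}
\begin{proof}
\emph{Step 1: wide faces are abundant.}
Let $Y\neq\{0\}$ be a closed subspace and let $b\in Y^\perp\smallsetminus\{0\}$. We show that
\begin{equation}\label{e:wide}
(\exists\,p\in b+Y)(\exists\,\eta>0)(\forall w\in Y)\quad\omega_p(w)\geq\eta\norm{w}.
\end{equation}
Translating $B$ affects neither the hypotheses nor $\omega_p$, so assume $\sigma\geq4\varepsilon\norm{\cdot}$ with $\varepsilon>0$. Take $\rho$ with $2\varepsilon\rho>\sigma(b)$. By Fact~\ref{f:stegall}, there is $v\in Y$ with $\norm{v}\leq\varepsilon$ such that
\[
y\mapsto\sigma(b+y)-(\varepsilon/\rho)\norm{y}^2-\scal{v}{y}
\]
attains its minimum over $\rho B_Y$, say at $y_0$. On the sphere this function is at least $2\varepsilon\rho$, which exceeds its value at $0$. Hence $\norm{y_0}<\rho$. For $p:=b+y_0$ and all small $w\in Y$, the left side of \eqref{e:B} is therefore at least $2(\varepsilon/\rho)\norm{w}^2$. It follows that $c_p\omega_p(w)\geq(\varepsilon/\rho)\norm{w}^2$ on a small sphere of $Y$. Homogeneity of $\omega_p$ gives \eqref{e:wide}.

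\emph{Step 2: a countable cover.}
For $f\in F_p$ and $f'\in F_{p'}$, we have
\begin{equation}\label{e:mono}
0\leq\sigma(p)-\scal{p}{f'}\leq\scal{p-p'}{f-f'}\leq R\norm{p-p'}.
\end{equation}
If $c_p,c_{p'}\leq m$, then \eqref{e:A} shows that $F_p$ and $F_{p'}$ are at Hausdorff distance at most $(mR\norm{p-p'})^{1/2}$. Since $E$ is separable, for each integer $k\geq1$ we can thus cover $E\smallsetminus\{0\}$ by sets $A_{k,i}$, $i\in\NN$, such that the faces $F_p$ with $p\in A_{k,i}$ are within Hausdorff distance $1/k$ of one another.

Let $p,p',p''\in A_{k,i}$ and $v:=p'-p$. Given $f_1,f_2\in F_p$, choose $f'\in F_{p'}$ within $1/k$ of $f_2$. By \eqref{e:mono}, $\scal{v}{f_1}\leq\scal{v}{f'}\leq\scal{v}{f_2}+\norm{v}/k$. Thus $\omega_p(v)\leq\norm{v}/k$, and consequently
\begin{equation}\label{e:thin}
\omega_{p''}(p'-p)\leq3\norm{p'-p}/k.
\end{equation}

\emph{Step 3: a continuous chain of subspaces.}
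Suppose that $E$ is infinite-dimensional. Identify it with $L_2[0,1]$, and for $s\in\left]0,1\right[$ let $Y_s$ be the subspace of functions supported in $[0,s]$. Call $(k,i)$ \emph{$s$-wide} if some $p''\in A_{k,i}$ satisfies $\omega_{p''}\geq(4/k)\norm{\cdot}$ on $Y_s$. In that case $\omega_{p''}(v)\geq(4/k)\norm{v}-(4/k+R)\norm{P_{Y_s^\perp}v}$ for all $v\in E$, so \eqref{e:thin} yields
\begin{equation}\label{e:graph}
(\forall p,p'\in A_{k,i})\quad\norm{p'-p}\leq(4+kR)\norm{P_{Y_s^\perp}(p'-p)}.
\end{equation}
Choose $s\in\left]0,1\right[$ different from each of the countably many numbers $\sup\{t\mid(k,i)\text{ is $t$-wide}\}$. By Step~1, the sets $P_{Y_s^\perp}A_{k,i}$ with $(k,i)$ $s$-wide cover $Y_s^\perp\smallsetminus\{0\}$. By Baire's theorem, the closure of one of them contains a ball of $Y_s^\perp$.

By the choice of $s$, this pair $(k,i)$ is also $t$-wide for some $t>s$. Since $Y_t^\perp\subseteq Y_s^\perp$, inequality \eqref{e:graph} for $t$ gives $\norm{b'-b}\leq(4+kR)\norm{P_{Y_t^\perp}(b'-b)}$ for all $b,b'$ in the ball. But the ball contains two distinct points whose difference is supported in $[s,t]$. This is a contradiction.
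\end{proof}

\subsection*{Finite length and the classification}

\begin{proposition}\label{p:interior}
Let $K$ be $1$-admissible and let $L$ be a separable closed subspace. Then $Z:=K\cap L$ has nonempty interior relative to $V:=\cspan Z$.
\end{proposition}
\begin{proof}
Let $(z_k)_{k\geq1}$ be dense in $Z\cap B_X$ and set $p:=\sum_k2^{-k}z_k$. The set $G:=Z+\RR p$ contains the linear span of the $z_k$, so it is dense in $V$. If $w\in G$, then $p+tw\in Z$ for all small $t>0$. If $w\in V\smallsetminus G$, then $K\cap\spn\{p,w\}\subseteq\RR p-\RR_+w$. For $t\geq0$, the distance from $p+tw$ to the latter set is at least $t\,d_{\RR p}(w)$. So Corollary~\ref{c:eb}(i) gives $d_K(p+tw)\geq c\,t^2$ for $t\in[0,1]$.

Therefore $V$ is covered by the closed sets
\[
\menge{w\in V}{p+w/m\in Z}\quad\text{and}\quad\menge{w\in V}{(\forall t\in[0,1])\ d_K(p+tw)\geq t^2/m},
\]
where $m=1,2,\dots$. Those of the second kind miss $G$ and are thus nowhere dense. By Baire's theorem, one of the first kind has interior points.
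\end{proof}

\begin{theorem}[finite length forces finite dimension]\label{t:findim}
Every $1$-admissible cone is essentially finite-dimensional.
\end{theorem}
\begin{proof}
Let $K$ be $1$-admissible, so that Corollary~\ref{c:eb} holds with $\theta=\frac12$. Write $K=N+K_1$, where $N:=K\cap(-K)$ and $K_1:=K\cap N^\perp$ is pointed. Suppose that $K_1$ contains an infinite linearly independent sequence. Let $X_0$ be its closed span and set $K_0:=K\cap X_0$. Steps 1--3 derive a contradiction.

\emph{Step 1: a base.}
The cone $K_0$ is pointed, and it has interior points in $X_0$ by Proposition~\ref{p:interior}. If $(q_k)$ is dense in $K_0^\ominus\cap B_{X_0}$, then $-\sum_k2^{-k}q_k$ is strictly positive on $K_0\smallsetminus\{0\}$. Normalize this vector to get $e$, and set
\[
E:=X_0\cap e^\perp\quad\text{and}\quad B:=\menge{u\in E}{e+u\in K}.
\]
Then $K_0=\RR_+(e+B)$, and $B$ has interior points in $E$. Since $K\cap E=\{0\}$ and $d_K\leq1$ on $B$, Corollary~\ref{c:eb}(i) shows that $B$ is bounded. By Proposition~\ref{p:body}, it remains to verify \eqref{e:A} and \eqref{e:B}. We may assume that $\norm{p}=1$.

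\emph{Step 2: proof of \eqref{e:A}.}
Set $F:=F_p$ and
\[
L:=\menge{te+v}{t\in\RR,\ v\in E,\ \scal{p}{v}=t\sigma(p)},\qquad Z:=K\cap L=\RR_+(e+F).
\]
If $v\in E$ and $\norm{e+v-t(e+f)}=\delta$ with $f\in F$, then $|t-1|\leq\delta$ and $\norm{v-f}\leq(1+\norm{f})\delta$. Hence
\begin{equation}\label{e:base}
(\forall v\in E)\quad d_F(v)\leq c\,d_Z(e+v).
\end{equation}
For $u\in B$, put $g:=\sigma(p)-\scal{p}{u}\in[0,R]$ and $\tilde u:=u+gp$. Then $e+\tilde u\in L$ and $d_K(e+\tilde u)\leq g$. Corollary~\ref{c:eb}(i) and \eqref{e:base} give $d_F(\tilde u)\leq c\sqrt g$, which implies \eqref{e:A}.

\emph{Step 3: proof of \eqref{e:B}.}
Let $V:=\cspan(F-F)$; note that $V\perp p$. By Proposition~\ref{p:interior}, there are $u_0\in F$ and $r>0$ with $u_0+rB_V\subseteq F$. Set $a:=e+u_0$, $\tau:=r/(r+R)$, and $y:=\tau P_{V^\perp}(\tilde u-u_0)$. Then
\[
a+y=(1-\tau)\big(a-\tfrac{r}{R}P_V(u-u_0)\big)+\tau(e+\tilde u),
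\]
and the point in the large parentheses lies in $Z$. So $a+y\in L$ and $d_K(a+y)\leq g$. Also $\norm{y}\leq d_F(\tilde u)\leq c\sqrt g$. By \eqref{e:base} and Corollary~\ref{c:eb}(ii), we get $\norm{y}\leq d_F(u_0+y)=o(\sqrt g)$. Thus
\begin{equation}\label{e:littleo}
\norm{P_{V^\perp}(u-u_0)}=o(\sqrt g)\quad\text{as }g\to0,\text{ uniformly in }u\in B.
\end{equation}
Now let $w\in E$ and take $u\in F_{p+w}$. Then
\[
0\leq\sigma(p+w)-\sigma(p)-\scal{w}{u_0}=\scal{w}{u-u_0}-g,
\]
so $g\leq R\norm{w}$. Given $\varepsilon>0$, \eqref{e:littleo} shows that for small $w$ the right side is at most
\[
R\norm{P_Vw}+\varepsilon\norm{w}\sqrt g-g\leq R\norm{P_Vw}+\varepsilon^2\norm{w}^2.
\]
Add the same estimate for $-w$ and use $\omega_p(w)\geq2r\norm{P_Vw}$. This proves \eqref{e:B}.

\emph{Step 4: the lineality space.}
We now know that $K_1$ is finite-dimensional. Suppose that $N$ and $N^\perp$ are both infinite-dimensional. Take orthonormal sequences $(e_k)$ in $N$ and $(f_k)$ in $K^\perp$, and set $L:=\cspan\{e_k+f_k/k\}_{k\geq1}$. Then $K\cap L=\{0\}$ while $d_K(e_k+f_k/k)\to0$, contrary to Corollary~\ref{c:eb}(i). Hence $N$ has finite dimension or finite codimension, and \eqref{e:efd} holds.
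\end{proof}

\begin{theorem}[main result]\label{t:main}
A cone in a real Hilbert space is admissible if and only if it is almost polyhedral.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{t:ext}. Conversely, let $K$ be admissible. By Theorem~\ref{t:findim}, it has the form \eqref{e:efd}. Let $F$ be a nonempty face of $D$, let $q\in F^\ominus$, and let $\theta\in\left]0,1\right[$. Set $L:=(\spn F)\cap q^\perp$, so that $K\cap L=F\cap q^\perp$. For $x\in F\cap B_X$, we have $d_K(P_Lx)\leq\norm{x-P_Lx}\leq c|\scal{q}{x}|$. Apply Corollary~\ref{c:eb}(i) with $\gamma=2(1-\theta)$ to $P_Lx$. This yields \eqref{e:facial}.
\end{proof}

\section{Polarity and a characterization of polyhedral cones}\label{s:polar}

Except in Corollary~\ref{c:hilbert}, we now assume that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is finite-dimensional,}
\end{empheq}
and we keep the notation \eqref{e:theta}. Here two sets suffice, with neither relaxation nor a choice of order. Say that $K$ has property $(\mathrm{A}_\gamma)$ if, for every polyhedral cone $Q$, every sequence of alternating projections between $K$ and $Q$ is $\gamma$-summable. At each point, $P_Q$ agrees with the projector onto the span of one of the finitely many faces of $Q$ \cite[Corollary~2.5]{BT}. Hence
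\begin{equation}\label{e:admA}
\text{every $\gamma$-admissible cone has property $(\mathrm{A}_\gamma)$.}
\end{equation}

The following criterion is known (see \cite{Klee} and the discussion in \cite[Section~6.1]{WLP}). We include a short proof.

\begin{fact}\label{f:klee}
If $K+\RR p$ is closed for every $p\in K$, then $K$ is polyhedral.
\end{fact}
\begin{proof}
We use induction on $\dim K-\dim(K\cap(-K))$. After splitting off the lineality space, we may assume that $K$ is pointed. Let $p\in K\smallsetminus\{0\}$ and $G:=K+\RR p$. For $z\in K$ and $\alpha\in\RR$, the set $G+\RR(z+\alpha p)=K+\RR(p+z)$ is closed. By induction, $G$ has finitely many generators $w_i$, which we scale so that $p+w_i\in K$. It follows that $K$ and $G$ coincide near $p$. So every $x\in K\smallsetminus\RR p$ near $p$ satisfies $x\pm\varepsilon p\in K$ for small $\varepsilon>0$ and spans no extreme ray. By compactness of the unit sphere, $K$ has finitely many extreme rays.
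\end{proof}

In place of steering, we confine the iterates to a narrow wedge in which they cannot bypass the points where the error bound is poor.

\begin{proposition}\label{p:wedge}
Let $K$ have property $(\mathrm{A}_\gamma)$, let $L$ be a subspace, and let $w\in(K\cap L)^\ominus$ be a unit vector. Then
\begin{equation}
\sup\menge{\scal{w}{x}}{x\in L\cap B_X,\ d_K(x)\leq h}=o(h^\theta)\quad\text{as }h\searrow0.
\end{equation}
\end{proposition}
\begin{proof}
Otherwise there are $\varepsilon>0$, $h_j\searrow0$, and $y_j\in L\cap B_X$ with $d_K(y_j)\leq h_j$ and $\scal{w}{y_j}\geq\varepsilon h_j^\theta$. Set $Z:=K\cap L\cap w^\perp$ and $V:=\spn Z$, and choose $a\in Z$ with $a+2B_V\subseteq Z$. Write $P_{V^\perp}y_j=\rho_jv_j$ with $\rho_j\geq0$ and $\norm{v_j}=1$. Since $w\perp V$, we have $\scal{w}{v_j}>0$ and
\begin{equation}\label{e:rho}
\rho_j\geq\varepsilon h_j^\theta.
\end{equation}
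Hence $h_j/\rho_j\to0$. All cluster points of $(y_j)$ lie in $Z$, so $\rho_j\to0$. From the identity $b+tv_j=(b-\frac{t}{\rho_j}P_Vy_j)+\frac{t}{\rho_j}y_j$, we obtain
\begin{equation}\label{e:needle}
(\forall b\in a+B_V)(\forall t\in[0,\rho_j])\quad d_K(b+tv_j)\leq th_j/\rho_j.
\end{equation}

Pass to a subsequence with $v_j\to v$. Take a polyhedral cone that has $v$ in its interior and whose unit vectors are within $\frac1{20}$ of one another. Let $W$ be its intersection with $\{u\in L\cap V^\perp\mid\scal{w}{u}\geq0\}$. After discarding finitely many terms, $v_j\in W$ and $h_j\leq\rho_j/20$ for all $j\in\NN$. The cone $Q:=V+W$ is polyhedral, and $K\cap Q=Z$.

Consider $x_n:=T^n(a+\rho_0v_0)$. Write $x_n=b_n+r_ne_n$ with $b_n\in V$, $r_n\geq0$, and a unit vector $e_n\in W$. Since $\norm{x_n-a}\leq\rho_0\leq1$, we have $b_n\in a+B_V$ and $r_n\leq\rho_0$. By \eqref{e:needle} for $j=0$, we get $d_K(x_n)\leq r_n/10$. Proposition~\ref{p:ap}(i) then gives
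\begin{equation}\label{e:noskip}
r_{n+1}\geq\tfrac{9}{10}r_n.
\end{equation}
Moreover, $(n+1)d_K(x_n)^\gamma\leq S(x_0)<+\infty$ and $S(x_n)\to0$. So Proposition~\ref{p:ap}(iii) gives
\begin{equation}\label{e:rate}
r_n\leq d_Z(x_n)=o(n^{-\theta/\gamma}).
\end{equation}

For large $j$, let $n$ be the first index with $r_n\leq\rho_j$. By \eqref{e:noskip}, $r_n\geq\frac9{10}\rho_j$. The point $z:=b_n+r_nv_j\in Q$ satisfies $\norm{x_n-z}\leq r_n/20$ and $d_K(z)\leq r_nh_j/\rho_j$. With $m_j:=\lfloor\rho_j^2/(5h_j^2)\rfloor$, Proposition~\ref{p:ap}(ii) yields $\norm{x_{n+m_j}-z}\leq r_n/2$. Hence $r_{n+m_j}\geq r_n/2\geq\rho_j/3$. As $m_j\to+\infty$, \eqref{e:rate} implies $\rho_j^\gamma=o\big((h_j/\rho_j)^{2\theta}\big)$. Because $\gamma+2\theta=2$, this says $\rho_j=o(h_j^\theta)$, contrary to \eqref{e:rho}.
\end{proof}

\begin{theorem}[polar rigidity]\label{t:polar}
Let $K$ be a cone in a Euclidean space and let $\gamma\in\left]0,2\right[$. Then $K$ is polyhedral if and only if $K$ has property $(\mathrm{A}_\gamma)$ and $K^\ominus$ has property $(\mathrm{A}_{2-\gamma})$.
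\end{theorem}
\begin{proof}
Necessity follows from Fact~\ref{f:GT}. Suppose that both properties hold and that $K$ is not polyhedral. By Fact~\ref{f:klee}, there are $p\in K\smallsetminus\{0\}$ and $w\in\overline{K+\RR p}\smallsetminus(K+\RR p)$. We may assume that $\norm{p}=\frac12$, $\norm{w}=1$, and $w\perp p$.

Since $w\notin K+\RR p$, we have $w\in(K\cap\spn\{p,w\})^\ominus$. As $\scal{w}{p+tw}=t$, Proposition~\ref{p:wedge} gives
\begin{equation}\label{e:steep}
t=o\big(d_K(p+tw)^\theta\big)\quad\text{as }t\searrow0.
\end{equation}

On the other hand, $w\in\overline{K+\RR p}=(K^\ominus\cap p^\perp)^\ominus$. Let $y\in K^\ominus\cap B_X$ and $h:=-\scal{p}{y}\geq0$. The point $P_{p^\perp}y$ is within $2h$ of $K^\ominus$. Apply Proposition~\ref{p:wedge} to $K^\ominus$ and $p^\perp$, where the exponent is $1-(2-\gamma)/2=1-\theta$. It gives $\scal{w}{y}=\scal{w}{P_{p^\perp}y}\leq ch^{1-\theta}$. Therefore
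\[
d_K(p+tw)=\max_{y\in K^\ominus\cap B_X}\scal{p+tw}{y}\leq\sup_{h\geq0}\big(cth^{1-\theta}-h\big)\leq(ct)^{1/\theta},
\]
which contradicts \eqref{e:steep}.
\end{proof}

\begin{corollary}\label{c:selfdual}
Let $K$ be a nonpolyhedral cone in a Euclidean space.
\begin{enumerate}
\item If $K$ is self-dual, then some sequence of alternating projections between $K$ and a polyhedral cone has infinite length.
\item If $K$ is semialgebraic, then $K$ is not admissible.
\end{enumerate}
\end{corollary}
\begin{proof}
{\it(i)}: Here $K^\ominus=-K$; take $\gamma=1$.

{\it(ii)}: With $p$ and $w$ as above, $d_K(p+tw)=o(t)$. This function of $t$ is semialgebraic, so it is $O(t^{1/\theta})$ for some $\theta<1$. Then \eqref{e:steep} fails, and so does $(\mathrm{A}_{2-2\theta})$. Now use \eqref{e:admA}.
\end{proof}

\begin{corollary}\label{c:hilbert}
Let $K$ be a cone in an arbitrary real Hilbert space and let $\gamma\in\left]0,2\right[$. Then $K$ is $\gamma$-admissible and $K^\ominus$ is $(2-\gamma)$-admissible if and only if $K$ is polyhedral or finitely generated.
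\end{corollary}
\begin{proof}
Polarity interchanges the two forms in \eqref{e:efd} and replaces $D$ by its polar in $V$. The ``if'' part thus follows from Theorem~\ref{t:ext}. Conversely, one of the two exponents is at most $1$, so $K$ has the form \eqref{e:efd} by Theorem~\ref{t:findim}. On $V$, the projectors onto $K$ and $K^\ominus$ agree with those onto $D$ and $D^\ominus\cap V$. By \eqref{e:admA} and Theorem~\ref{t:polar}, applied in $V$, the cone $D$ is polyhedral.
\end{proof}

\section{A nonpolyhedral admissible cone and limiting examples}\label{s:ex}

The first two examples rest on a simple test.

\begin{proposition}\label{p:test}
Let $z_k\to z_\infty$ in $\RR^3$, and assume that some linear functional is positive at $z_\infty$ and at every $z_k$. Let $D$ be the cone generated by all these points, and let $\theta\in\left]0,1\right[$. Suppose that $\norm{z_k-z_\infty}=O(|\scal{q}{z_k}|^\theta)$ as $k\to\infty$, for each nonzero $q\in D^\ominus\cap z_\infty^\perp$. Then $D$ has facial exponent $\theta$, and it has property $(\mathrm{A}_\gamma)$ for all $\gamma\in\left]2(1-\theta),2\right[$.
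\end{proposition}
\begin{proof}
Proper faces have dimension at most $2$ and are polyhedral, so we need only check \eqref{e:facial} for $F=D$. Let $q\in D^\ominus\smallsetminus\{0\}$. There is $c$ such that every generator $z$ satisfies $d_{D\cap q^\perp}(z)\leq c|\scal{q}{z}|^\theta$. Indeed, this follows from the hypothesis if $q\perp z_\infty$, and from $\scal{q}{z_k}\to\scal{q}{z_\infty}\neq0$ otherwise. Every $x\in D\cap B_X$ is a nonnegative combination of generators with uniformly bounded total weight. Sublinearity of $d_{D\cap q^\perp}$ and H\"older's inequality give \eqref{e:facial}.

Let $Q$ be a polyhedral cone and apply the proof of Proposition~\ref{p:facial} to $\{D,Q\}$. An exponent is lost only when $D$ itself is replaced by a proper face, which happens at most once. So the pair is innately $\theta$-regular. For $x\in Q\cap B_X$ and $T=P_QP_D$, the numbers $r_k:=d_{D\cap Q}(T^kx)$ and $\delta_k:=d_D(T^kx)$ then satisfy \eqref{e:num}. Propositions~\ref{p:num} and \ref{p:ap}(i) complete the proof.
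\end{proof}

Given positive numbers $m_k\to0$, let $K$ be the cone generated by
\begin{equation}\label{e:gen}
z_k:=(2^{-k},2^{-k}m_k,1)\quad(k\in\NN)\qquad\text{and}\qquad z_\infty:=(0,0,1).
\end{equation}
It is not polyhedral, because $K+\RR z_\infty$ contains every $(1,m_k,0)$ but not $(1,0,0)$. A nonzero $q\in K^\ominus\cap z_\infty^\perp$ has the form $-(\alpha,\beta,0)$, where $\alpha>0$ or $\alpha=0<\beta$. Hence, for large $k$,
\begin{equation}\label{e:gap}
|\scal{q}{z_k}|\geq c\,2^{-k}m_k,\qquad\text{while}\qquad\norm{z_k-z_\infty}=O(2^{-k}).
\end{equation}

\begin{example}[G\"unt\"urk-Thao holds for a nonpolyhedral cone in $\RR^3$]\label{ex:log}
Take $m_k:=1/(k+1)$ in \eqref{e:gen}. Then $K$ is admissible, whereas $K^\ominus$ fails $(\mathrm{A}_\gamma)$ for every $\gamma\in\left]0,2\right[$.
\end{example}
\begin{proof}
By \eqref{e:gap}, Proposition~\ref{p:test} applies for every $\theta<1$. Now use Theorem~\ref{t:ext}, \eqref{e:admA}, and Theorem~\ref{t:polar}.
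\end{proof}

\begin{example}[every pair $(\gamma,2-\gamma)$ is optimal]\label{ex:power}
Let $\gamma_0\in\left]0,2\right[$, $\theta:=1-\gamma_0/2$, and $\rho:=2^{1-1/\theta}$, and take $m_k:=\rho^k$ in \eqref{e:gen}. Then the nonpolyhedral cone $K$ has $(\mathrm{A}_\gamma)$ for all $\gamma\in\left]\gamma_0,2\right[$, and $K^\ominus$ has $(\mathrm{A}_\gamma)$ for all $\gamma\in\left]2-\gamma_0,2\right[$.
\end{example}
\begin{proof}
Since $2^{-k}m_k=2^{-k/\theta}$, the claim for $K$ follows from \eqref{e:gap} and Proposition~\ref{p:test}. The chords joining consecutive points $(2^{-k},2^{-k}m_k)$ have the decreasing slopes $(2-\rho)\rho^k$. Reading off the edges of the base of $K$, we see that $-K^\ominus$ is generated by $(1,-1,0)$, by
\[
g_k:=\big(-(2-\rho)\rho^k,\ 1,\ (1-\rho)2^{-k/\theta}\big)\quad(k\in\NN),
\]
and by $g_\infty:=(0,1,0)$. Any interior point of $K$ is positive on these generators. Moreover, $K\cap g_\infty^\perp=\RR_+z_\infty$, and $\norm{g_k-g_\infty}=O(\rho^k)=O(\scal{z_\infty}{g_k}^{1-\theta})$. So Proposition~\ref{p:test} applies to $-K^\ominus$ with the exponent $1-\theta$.
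\end{proof}

Finally, Theorem~\ref{t:findim} is false for every exponent above $1$.

\begin{example}[the Lorentz cone in any dimension]\label{ex:lorentz}
Let $X$ be any real Hilbert space, let $\norm{e}=1$, and set $K:=\{x\in X\mid\norm{x}\leq\sqrt2\scal{x}{e}\}$. Then $K$ is $\gamma$-admissible for every $\gamma>1$.
\end{example}
\begin{proof}
For a closed subspace $L$, put $p_L:=\sqrt2P_Le$. Every $x\in L$ satisfies $\norm{x}-\scal{x}{p_L}\leq3d_K(x)$. This has three consequences for $x\in L$:
\begin{itemize}[nosep]
\item If $\norm{p_L}>1$, then $x+tp_L\in K\cap L$ for $t=3d_K(x)/(\norm{p_L}^2-\norm{p_L})$.
\item If $\norm{p_L}=1$, then $K\cap L=\RR_+p_L$ and $\big\lVert x-\norm{x}p_L\big\rVert^2\leq6\norm{x}d_K(x)$.
\item If $\norm{p_L}<1$, then $K\cap L=\{0\}$ and $(1-\norm{p_L})\norm{x}\leq3d_K(x)$.
\end{itemize}
So $\cL\cup\{K\}$ is innately $\frac12$-regular whenever $\cL$ is innately regular. We prove \eqref{e:uniform} for this collection and $\gamma>1$ by induction on the size of $\cL$. Let $L:=\bigcap\cL$, with $L:=X$ if $\cL=\varnothing$, and let the trajectory start in $B_X$.

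If $\norm{p_L}>1$, then the collection is innately $1$-regular and Proposition~\ref{p:block}(ii) applies.

If $\norm{p_L}=1$, then every closed subspace $L'\supseteq L$ has $p_{L'}=p_L$ or $\norm{p_{L'}}>1$. End a block as soon as it has used both $K$ and a subcollection of $\cL$ whose intersection $L'$ has $p_{L'}=p_L$. Each block without its last step uses an innately $1$-regular collection, and so does a possible final piece. Let $\delta_k$ be the largest step length in block $k$, and let $r_k$ be the distance from its first point to $\RR_+p_L$. By Proposition~\ref{p:block}(ii), the block contributes at most $M\delta_k^\gamma$. By Proposition~\ref{p:end}, the iterate just before its last step is within $c\delta_k$ of every set that the block uses. Hence $r_{k+1}\leq c\delta_k^{1/2}$, and Proposition~\ref{p:num} with $\theta=\frac12$ gives the bound.

If $\norm{p_L}<1$, end a block as soon as it has used all members of $\cL\cup\{K\}$. By the induction hypothesis and Proposition~\ref{p:block}(ii), a block starting at $x$ contributes at most $M\norm{x}^\gamma$, and so does a final piece. Suppose that $\norm{x}=1$, that the block has largest step length $\delta$, and that it ends at $x'$. By \eqref{e:fejer} and Proposition~\ref{p:end}, $\norm{x'}^2\leq\min\{1-\lambda\delta^2/2,\ c\delta^\eta\}$ for fixed $c,\eta>0$. Thus each block shrinks the norm by a fixed factor less than $1$, and the contributions are bounded by a geometric series.
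\end{proof}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem{B95} H.H.\ Bauschke, A norm convergence result on random products of relaxed projections in Hilbert space, \emph{Trans.\ Amer.\ Math.\ Soc.}~347 (1995), 1365--1373.

\bibitem{BB96} H.H.\ Bauschke and J.M.\ Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.}~38 (1996), 367--426.

\bibitem{BBL} H.H.\ Bauschke, J.M.\ Borwein, and W.\ Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math.\ Program.}~86 (1999), 135--160.

\bibitem{BC} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BT} H.H.\ Bauschke and T.T.\ Tung, The G\"unt\"urk-Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002, 2026.

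\bibitem{BeckT} A.\ Beck and M.\ Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J.\ Imaging Sci.}~2 (2009), 183--202.

\bibitem{BLT} J.M.\ Borwein, G.\ Li, and M.K.\ Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J.\ Optim.}~27 (2017), 1--33.

\bibitem{BW} J.M.\ Borwein and H.\ Wolkowicz, Regularizing the abstract convex program, \emph{J.\ Math.\ Anal.\ Appl.}~83 (1981), 495--530.

\bibitem{GT} C.S.\ G\"unt\"urk and N.T.\ Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.

\bibitem{Hoffman} A.J.\ Hoffman, On approximate solutions of systems of linear inequalities, \emph{J.\ Res.\ Nat.\ Bur.\ Standards}~49 (1952), 263--265.

\bibitem{Klee} V.\ Klee, Some characterizations of convex polyhedra, \emph{Acta Math.}~102 (1959), 79--107.

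\bibitem{KP} E.\ Kopeck\'a and A.\ Paszkiewicz, Strange products of projections, \emph{Israel J.\ Math.}~219 (2017), 271--286.

\bibitem{Lin} J.\ Lindenstrauss, Notes on Klee's paper ``Polyhedral sections of convex bodies'', \emph{Israel J.\ Math.}~4 (1966), 235--242.

\bibitem{LLP} S.B.\ Lindstrom, B.F.\ Louren\c{c}o, and T.K.\ Pong, Error bounds, facial residual functions and applications to the exponential cone, \emph{Math.\ Program.}~200 (2023), 229--278.

\bibitem{LTT} D.R.\ Luke, M.\ Teboulle, and N.H.\ Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, \emph{Math.\ Program.}~180 (2020), 1--31.

\bibitem{Mirkil} H.\ Mirkil, New characterizations of polyhedral cones, \emph{Canad.\ J.\ Math.}~9 (1957), 1--4.

\bibitem{Rocky} R.T.\ Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Stegall} C.\ Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math.\ Ann.}~236 (1978), 171--176.

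\bibitem{Sturm} J.F.\ Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J.\ Optim.}~10 (2000), 1228--1248.

\bibitem{WLP} X.\ Wang, B.F.\ Louren\c{c}o, and T.K.\ Pong, Error bounds for perspective cones of a class of nonnegative Legendre functions, arXiv:2509.26289, 2025.

\end{thebibliography}

\end{document}
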